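\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ni}{N_{\mathrm{int}}}
\newcommand{\Nc}{N_{\mathrm{crit}}}
\newcommand{\gED}{\mathrm{gED}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\dia}{\hfill $\diamond$}

\begin{document}

\title{The Number of Critical Points of Wide\\
Neural Networks with Polynomial Activation Functions}
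\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact exponential growth rate of the number of complex
critical points of the least-squares loss of a wide, fully connected
polynomial network. The depth is any fixed number, the activation has any
fixed degree at least three, and the widths are comparable and
non-increasing. We also show that the relative entropy in the
VC-dimension bound of Vidyasagar and Rojas \cite{VR} gives the exact growth
rate of the number of complex networks that interpolate generic data.
\end{abstract}

\section{Introduction}\label{sec:1}

We count the solutions of the equations that arise in training a neural
network with polynomial activation functions. Such counts lie behind the
classical bounds on the VC-dimension \cite{GJ,KM}. Vidyasagar and Rojas
\cite{VR} noticed that the output of a network has a different degree in
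each layer of weights. Using the Newton polytope bound of \cite{Rojas}, they
lowered the exponent of the usual estimate by a relative entropy, and they
called for tighter bounds still.

Their argument uses only one number per layer about the way the weights
enter, namely the degree. A fully connected network is a very special
polynomial with these degrees. It has few of the possible monomials, its
neurons can cancel one another, and all the partial derivatives of its loss
come from one function. Any of these features might be expected to lower
the count exponentially.

We prove that, over the complex numbers, none of them does. Suppose that
layer $i$ has $k_i$ weights, that the output has degree $d_i$ in them, and
that $k=\sum k_i$. As the widths grow, the number of networks
interpolating $k$ generic samples, and the number of critical points of the
least-squares loss on at least $3k$ generic samples, are respectively
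\[
2^{o(k)}\min_p\prod_i\Big(\frac{d_i}{p_i}\Big)^{k_i}
\qquad\text{and}\qquad
2^{o(k)}\min_p\prod_i\Big(\frac{2d_i}{p_i}-1\Big)^{k_i},
\]
where $p$ ranges over positive probability vectors. The first minimum is
the relative entropy expression of \cite{VR}. For monomial activations,
these are also the growth rates of the degree and the generic Euclidean
distance degree of the variety of network functions. Both invariants are
central to the algebraic theory of networks \cite{MSMTK}. We know of no
earlier determination of either rate for wide fully connected networks.

The precise statement is Theorem \ref{thm:main} in section \ref{sec:4}. Its
proof rests on an inequality for Gaussian determinants with dependent
entries, which is Theorem \ref{thm:det} in section \ref{sec:3}. We begin
with the upper bounds and with what was known about their sharpness.

\section{Known Results}\label{sec:2}

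Let $f(w,x)$ be a polynomial in an input $x$ and a weight vector $w\in\C^k$.
The weights form $l$ groups of sizes $k_1,\ldots,k_l$, and $f$ has degree at
most $d_i$ in group $i$. ``Generic'' means outside a proper algebraic subset,
so that almost all real data are generic. A solution of $k$ equations in
$k$ unknowns is {\em nondegenerate} if the Jacobian there is invertible.

\begin{definition}
For generic data $(x_s,y_s)$, let $\Ni$ be the number of nondegenerate
solutions $w\in\C^k$ of $f(w,x_s)=y_s$, $s=1,\ldots,k$. Given a sample size
$m$, let $\Nc$ be the number of nondegenerate zeros in $\C^k$ of the gradient
of the {\bf loss} $\sum_{s=1}^m(f(w,x_s)-y_s)^2$. \dia
\end{definition}

Put $d=\sum d_i$, $\mathbf{k}=(k_i/k)$ and $\mathbf{d}=(d_i/d)$. Write $\lg$
for the binary logarithm and $H(\mathbf{k}|\mathbf{d})$ for the binary
relative entropy. The following is the first estimate in
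\cite[Theorem 4]{VR}.\footnote{The second estimate there carries an extra
factor $e^{-7k/8}$. The case $l=1$ shows that this factor must be dropped.}

\begin{theorem}\label{thm:VR}
For a real network, the number $B$ of connected components of a regular real
fibre of $w\mapsto(f(w,x_s))_{s\le r}$, $r\le k$, satisfies
\[
B\le 2^k\,k!\prod_{i=1}^l\frac{d_i^{k_i}}{k_i!}.
\]
\end{theorem}

By Stirling's formula, the binary logarithm of this bound is
$k(\lg 2d-H(\mathbf{k}|\mathbf{d}))+O(l\lg k)$. The corresponding bounds for
the complex counts are as follows.

\begin{lemma}\label{lem:upper}
We have $\lg\Ni\le\Phi_{\mathrm{int}}$ and $\lg\Nc\le\Phi_{\mathrm{crit}}$,
where
\begin{align*}
\Phi_{\mathrm{int}}&:=\min_p\sum_i k_i\lg(d_i/p_i)
 =k\big(\lg d-H(\mathbf{k}|\mathbf{d})\big),\\
\Phi_{\mathrm{crit}}&:=\min_p\sum_i k_i\lg(2d_i/p_i-1).
\end{align*}
\end{lemma}

Indeed, by the multihomogeneous B\'ezout theorem \cite{MS}, the two counts
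are at most the coefficients of $\prod t_i^{k_i}$ in $(\sum_i d_it_i)^k$ and
in $\prod_j(2\sum_i d_it_i-t_j)^{k_j}$. These polynomials have nonnegative
coefficients, so we may divide by $\prod t_i^{k_i}$ and put $t_i=p_i/d_i$.

The Zariski closure $\cX$ of the set of functions $f(w,\cdot)$ is called the
{\em neurovariety}. Its generic Euclidean distance degree $\gED(\cX)$ is the
number of critical points of a generic quadratic function on its smooth
locus \cite{DHOST}. For fully connected networks the study of $\cX$ began in
\cite{KTB}, and much is now known about its dimension and about
identifiability \cite{FRWY,UBDC,MM}. Critical points were counted for some
shallow architectures in \cite{KLW} and \cite{Gr}. The latter paper also
treats deep networks whose hidden widths are fixed while the number of
outputs grows.

The closest result is that of Shahverdi, Marchetti and Kohn \cite{SMK}, who
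computed $\deg\cX$ and $\gED(\cX)$ for convolutional networks with monomial
activation. Their proof uses the fact that such a network is the zero
function only when an entire layer vanishes. As they point out, this fails
for fully connected networks. In that case the B\'ezout number includes a
contribution from the locus where neurons cancel.

We avoid this locus by writing each count as an integral of a nonnegative
function, and keeping only typical weights. Such integrals are familiar from
\cite{SS} and, for random landscapes, from \cite{ABC}. Throughout, Gaussian
vectors are complex, centered and circularly symmetric, and ``standard''
means that the covariance is $I$. We use two classical facts.
\begin{itemize}
\item {\em The Kac--Rice formula} \cite[Ch.\ 6]{AW}. Let $g:\C^k\to\C^k$ be a
polynomial map with jointly Gaussian coefficients. If $g(w)$ has a density
$p_w$ for all $w$ in a Borel set $\Omega$, the expected number of
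nondegenerate zeros in $\Omega$ is
$\int_\Omega p_w(0)\,\E\big(|\det g'(w)|^2\bigm|g(w)=0\big)\,dw$.
\item {\em Anderson's inequality} \cite{An}. Decreasing the covariance of a
Gaussian vector does not decrease the probability of a symmetric convex set.
\end{itemize}

\section{A Lower Bound on Gaussian Determinants}\label{sec:3}

The entries of the Hessian of a network satisfy many exact linear relations.
We therefore need a determinant bound that assumes no independence. For a
nonnegative $K\times K$ matrix $\nu$ and $u\in\C^K$, put
\[
\nu_b(u):=\sum_a\nu_{ab}|u_a|^2,\qquad
\capa(\nu):=\inf_{t_a>0}\frac{\prod_b\sum_a\nu_{ab}t_a}{\prod_a t_a}.
\]
This is the capacity in the sense of Gurvits \cite{Gu}. It bounds permanents,
and hence expected squared determinants with independent entries. It also
gives the determinants of operator-valued semicircular elements \cite{MaSp}.

\begin{theorem}\label{thm:det}
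Let $S$ be a $K\times K$ matrix with jointly Gaussian entries, let
$\lambda>0$, and let $\cD\subset\C^K$ be a bounded Borel set. Suppose that:
\begin{enumerate}
\item[(i)] every Gaussian vector with covariance at most $I/\lambda$ lies in
$\cD$ with probability at least $1/2$;
\item[(ii)] for each $u\in\cD$ we have $\max_b\nu_b(u)\le M$, and
\[
\E|v^TSu|^2\ge\sum_b\big(\nu_b(u)-\tfrac12\big)|v_b|^2
\]
for all $v$ in a subspace of codimension at most $q$, which may depend on $u$;
\item[(iii)] $\cD$ is a union of $\Gamma$ Borel sets, on each of which every
$\nu_b$ varies by at most $1/2$.
\end{enumerate}
Then
\[
\E\det(\lambda I+S^*S)\ge\frac{e^{-K}\capa(\nu)}{2\Gamma(1+M)^q}.
\]
\end{theorem}

\noindent{\bf Proof:}
For fixed $S$, apply (i) with covariance $(\lambda I+S^*S)^{-1}$. This gives
\[
\det(\lambda I+S^*S)^{-1}
=\pi^{-K}\!\int_{\C^K}\!e^{-\lambda|u|^2-|Su|^2}du
\le2\pi^{-K}\!\int_{\cD}e^{-|Su|^2}du.
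\]
If $C_u$ is the covariance of $Su$, then $\E e^{-|Su|^2}=\det(I+C_u)^{-1}$.
All eigenvalues of $I+C_u$ are at least $1$. So (ii) and the min-max
principle give
\[
\det(I+C_u)\ge(1+M)^{-q}\prod_b\big(\nu_b(u)+\tfrac12\big).
\]
Let $\cD'$ be one of the sets in (iii), of positive volume, and let $t_a$ be
the mean of $|u_a|^2$ over $\cD'$. On $\cD'$ we have
$\nu_b(u)+\frac12\ge\sum_a\nu_{ab}t_a$. Independent Gaussians maximize
entropy for given second moments, so the volume of $\cD'$ is at most
$\prod_a\pi e\,t_a$. Summing over the $\Gamma$ sets,
\[
\E\big[\det(\lambda I+S^*S)^{-1}\big]\le2\Gamma(1+M)^qe^K/\capa(\nu).
\]
Jensen's inequality finishes the proof. \qed

The next lemma will remove $\lambda$. A {\em standard symmetric} matrix $Z$
has independent Gaussian entries $Z_{ij}=Z_{ji}$, $i\le j$, of variance
$1+\delta_{ij}$. Its law is invariant under unitary congruence, and
$\E|v^TZu|^2\ge|u|^2|v|^2$.

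\begin{lemma}\label{lem:reg}
For every complex symmetric matrix $Y$ and all $\ep,\xi>0$,
\[
\E|\det(Y+\sqrt\ep\,Z)|^2\ge e^{-\xi}\det(\ep\xi I+Y^*Y).
\]
\end{lemma}

\noindent{\bf Proof:}
By the Takagi factorization we may assume $Y=\diag(y_i)$. The determinant
is then a sum, over index sets $\alpha$, of the terms
$\ep^{|\alpha|/2}\det Z_\alpha\prod_{i\notin\alpha}y_i$. These are
orthogonal, by invariance under diagonal unitary congruences. In a
principal minor $\det Z_\alpha$ of order $j$, permutations giving the same
monomial have the same cycle type, and hence the same sign. Therefore
$\E|\det Z_\alpha|^2\ge j!\ge\xi^je^{-\xi}$. Now sum over $\alpha$. \qed

\section{The Number of Critical Points of a Wide Network}\label{sec:4}

We first specify the networks. Fix integers $l\ge1$ and $\beta\ge3$, and a
number $\theta>0$. The widths satisfy
\[
n=n_0\ge n_1\ge\cdots\ge n_l\ge\theta n.
\]
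Let $\sigma$ be a polynomial of degree $\beta$, applied to vectors
coordinatewise. With $W_i\in\C^{n_i\times n_{i-1}}$ and $c\in\C^{n_l}$, put
\[
h_0=x,\qquad h_i=\sigma(W_ih_{i-1}),\qquad f=c^Th_l.
\]
When $\sigma(z)=z^\beta$, we can {\em rescale} a neuron without changing $f$:
multiply its incoming weights by $t$ and its outgoing weights by
$t^{-\beta}$. To obtain isolated solutions we therefore {\em freeze} one
outgoing weight of each neuron at a generic value. The frozen weights are
$c$ and the first rows of $W_2,\ldots,W_l$. All others are adjustable. Thus
\[
k_1=n_0n_1,\qquad k_i=(n_i-1)n_{i-1}\quad(i\ge2),\qquad d_i=\beta^{l-i+1}.
\]

\begin{theorem}\label{thm:main}
For every polynomial $\sigma$ of degree $\beta$ and every $m\ge3k$, as
$n\to\infty$,
\begin{align}
\lg\Nc&=\min_p\sum_{i=1}^lk_i\lg\Big(\frac{2d_i}{p_i}-1\Big)+o(k),
\label{eq:crit}\\
\lg\Ni&=k\big(\lg d-H(\mathbf{k}|\mathbf{d})\big)+o(k).\label{eq:int}
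\end{align}
The errors are uniform for given $l,\beta,\theta$. When $\sigma(z)=z^\beta$,
the same formulas hold for $\lg\gED(\cX)$ and $\lg\deg\cX$, respectively.
\end{theorem}

\noindent{\bf Remark}
The last assertion says that the solutions represent exponentially many
different functions, at the same rates. The bound of Theorem \ref{thm:VR}
exceeds $\Ni$ by one bit per weight, and exceeds $\Nc$ by at most
$\lg(6/5)$ bits per weight, up to $o(1)$. The condition $\beta\ge3$ is
needed: if $\sigma(z)=z^2$, $l=1$ and $n_1=n_0$, then $\cX$ is the linear
space of all quadratic forms. \dia\medskip

Until the last step of the proof, $\sigma$ is a monomial. By rescaling the
neurons of levels $l,l-1,\ldots,1$ in turn, any nonzero frozen values can be
changed to any others. So neither $\cX$ nor the counts depend on these
values, or on the coefficient of $\sigma$. We take
\[
\sigma(z)=z^\beta/\sqrt{\beta!},\qquad c=n_l^{-1/2}(1,\ldots,1).
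\]
The function $f$ lies in the space $\cP$ of forms of degree $D=\beta^l$ in
$x$. Spaces of forms carry the Hermitian product in which distinct monomials
are orthogonal and $\|x^\alpha\|^2=\alpha!$.

Put $K_i=n_in_{i-1}$ and $K=\sum K_i=k+O(n)$. We list all entries of the
$W_i$, frozen or not, in a vector $w\in\C^K$, scaled so that the entry of
$W_i$ in position $a$ is $w_a/\sqrt{n_{i-1}}$. In the same way, vectors
$u,v\in\C^K$ define matrices $U_i,V_i$. We write $\pa_u$ for the derivative in
the weights along $u$. Let $\mu=n^{-1/2}$ and $\Lambda=e^{\sqrt{\ln n}}$. The
notation $x\lesssim y$ means $|x|\le\Lambda^{O(1)}y$ for large $n$.

\subsection*{Inner products of derivatives}

Consider the complete $\beta$-ary tree with its root at level $l$ and its
leaves at level $0$. It has $r_i=\beta^{l-i}$ vertices at level $i$, and
$d_i$ edges between levels $i$ and $i-1$. A {\em labelling} gives each vertex
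of level $i$ a label in $\{1,\ldots,n_i\}$. Each edge $e$ then selects a
position $a(e)$ in a weight matrix. For a uniformly random labelling, put
\[
g_a=\sum_e\Pr[a(e)=a],\qquad
\omega_{ab}=\sum_{e\ne e'}\Pr[a(e)=a,\ a(e')=b],
\]
the second sum being over ordered pairs. The matrix $\omega$ is symmetric.
If $b$ is in level $j$, then
\begin{equation}\label{eq:sums}
g_b=d_j/K_j,\qquad
\sum_{a\text{ in level }i}\omega_{ab}=(d_i-\delta_{ij})\,g_b.
\end{equation}

A {\em marking} puts one of the letters $W,U,V$ on each edge, using $U$ and
$V$ at most once each. With a labelling, it assigns a matrix entry to every
edge. Given a marking and labels $\alpha$ for level $i$, multiply the entries
on all edges above level $i$, sum over the labels above level $i$, and
multiply by $n_l^{-1/2}$. Call the result $T_i(\alpha)$. Let $\gamma$ be the
number of automorphisms of the tree, which has one factor $\beta!$ for each
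internal vertex. Expanding the network shows that
\begin{equation}\label{eq:tree}
\gamma^{-1/2}\sum_\alpha T_0(\alpha)\,x_{\alpha_1}\cdots x_{\alpha_D}
\end{equation}
equals $f$ when all letters are $W$. The derivatives $\pa_uf$, $\pa_vf$ and
$\pa_u\pa_vf$ are the sums of (\ref{eq:tree}) over the markings that use,
besides $W$, exactly the corresponding letters.

Write $\circ$ for the entrywise product, $\mathbf{1}$ for an all-ones matrix,
and $\|\cdot\|$ for the operator norm of a matrix. Call $(w,u,v)$
{\em regular} if the following hold for all levels and all letters $X\ne Y$:
\begin{enumerate}
\item[(a)] $\|X_i\|\le\Lambda$, and the entries of $X_i$ have modulus at most
$\Lambda\mu$;
\item[(b)] the entries of $W_iW_i^*-I$ and $X_iY_i^*$ have modulus at most
$\Lambda\mu$;
\item[(c)] $\|W_i\circ\overline{W_i}-\mathbf{1}/n_{i-1}\|\le\Lambda\mu$ and
$\|X_i\circ\overline{Y_i}\|\le\Lambda\mu$;
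\item[(d)] $|T_i(\alpha)|\le\Lambda\mu^{r_i}$ for every marking and every
$\alpha$.
\end{enumerate}
For fixed $w$ and $v$, these conditions define a symmetric convex set of
vectors $u$.

Inner products of infinitely wide networks are commonly computed layer by
layer, as in \cite{DFS}. We need a version for directions that may depend on
the weights.

\begin{lemma}\label{lem:orth}
A triple of independent standard Gaussian vectors is regular with probability
at least $1-\zeta^3$, where $\zeta=\zeta(n)>0$ decays faster than any power of
$n$. If $(w,u,v)$ and $(w,u,v')$ are regular, then the following hold with
additive errors $\lesssim\mu$:
\begin{gather}
\ip ff=1,\qquad\ip{\pa_uf}f=0,\qquad
\ip{\pa_uf}{\pa_uf}=\sum_ag_a|u_a|^2,\label{eq:o1}\\
\ip{\pa_vf}{\pa_{v'}f}=\sum_bg_bv_b\overline{v'_b},\qquad
\ip{\pa_u\pa_vf}{\pa_{v'}f}=0,\label{eq:o2}\\
\ip{\pa_u\pa_vf}{\pa_u\pa_{v'}f}
=\sum_{a,b}\omega_{ab}|u_a|^2v_b\overline{v'_b}.\label{eq:o3}
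\end{gather}
\end{lemma}

\noindent{\bf Proof:}
The matrices in (a) and (c) have independent centered subexponential entries,
of scales $O(\mu)$ and $O(\mu^2)$. Their norms are bounded by the matrix
Bernstein inequality \cite{Tr}. For the other conditions, recall that a
polynomial of bounded degree in Gaussian variables exceeds $t$ times its
$L^2$ norm with probability at most $\exp(-t^{\Omega(1)})$ for large $t$
\cite[Ch.\ 6]{Ja}. The entries in (a) and (b) have $L^2$ norm $O(\mu)$.

For (d), write $T_{i-1}(\alpha)=\sum_{\alpha'}T_i(\alpha')\chi_{\alpha'}$.
Each $\chi_{\alpha'}$ is a product of $r_{i-1}$ entries from level $i$, and
these are independent of $T_i$. Rotating the phases of the rows shows that
$\chi_{\alpha'}$ and $\chi_{\alpha''}$ are orthogonal unless $\alpha''$ is a
rearrangement of $\alpha'$. Hence
$\E|T_{i-1}(\alpha)|^2=O(n^{-r_{i-1}})\sum_{\alpha'}\E|T_i(\alpha')|^2$.
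Downward induction gives $\E|T_i(\alpha)|^2=O(n^{-r_i})$. This proves the
first assertion.

Now take two marked trees, with arrays $T_i$ and $T'_i$. In the second tree
the letter $V$ stands for the matrices of $v'$. Given a bijection $\tau$
between their vertices of level $i$, and a vector $\rho_s\in\C^{n_i}$ for each
such vertex $s$ of the first tree, put
\[
\Sigma_i(\tau,\rho)=\sum_\alpha T_i(\alpha)\,
\overline{T'_i(\alpha\tau^{-1})}\prod_s\rho_s(\alpha_s).
\]
By (d),
\begin{equation}\label{eq:mean}
\Sigma_i(\tau,\rho)\lesssim\prod_s(\text{mean of the entries of }|\rho_s|).
\end{equation}
The inner product of the two forms (\ref{eq:tree}) is
$\gamma^{-1}\sum_\tau\Sigma_0(\tau,1)$. We move up one level at a time,
discarding terms $\lesssim\mu$. We maintain three properties: the original
bijection of leaves identifies the marked subtrees below $s$ and $\tau(s)$;
the entries of $\rho_s$ are $\lesssim1$; and $\rho_s\equiv1$ if these subtrees
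carry only $W$.

Summing over the labels of level $i-1$ gives
\[
\Sigma_{i-1}(\tau,\rho)=\sum_{\alpha,\alpha'}
T_i(\alpha)\overline{T'_i(\alpha')}
\prod_sM_s(\alpha_{s^+},\alpha'_{\tau(s)^+}).
\]
Here $s^+$ is the parent of $s$, and $M_s=X_i\,\diag(\rho_s)Y_i^*$, where $X$
and $Y$ are the letters on the edges just above $s$ and $\tau(s)$. Always
$\|M_s\|\lesssim1$. Call $s$ {\em exceptional} if its subtree contains $U$ or
$V$, or if $X=Y\ne W$. At most two vertices are exceptional. For all others,
the off-diagonal entries of $M_s$ are $\lesssim\mu$ by (b).

Regard each $s$ as a link from $s^+$ to $\tau(s)^+$. The links form a
$\beta$-regular bipartite multigraph on $2r$ vertices, where $r=r_i$. Group
the terms by the partition of these vertices into classes of equal label.
Suppose that there are $b$ classes, of which $j$ are singletons, and that
$\kappa$ links join different classes. The entries of an exceptional $M_s$
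have root mean square $\lesssim\mu$. Applying Cauchy--Schwarz to the at most
two exceptional factors, we find that the partition contributes
\[
\lesssim n^{-r}\,n^b\,\mu^\kappa=\mu^{2r-2b+\kappa}.
\]
Now $2b\le2r+j$ and $\kappa\ge\beta j/2$. Since $\beta\ge3$, the integer
$2r-2b+\kappa$ is positive unless $j=\kappa=0$ and $b=r$. In that case each
class is a pair of vertices joined by $\beta$ links.

So the whole sum is negligible unless $\tau$ induces a bijection $\tau^+$ of
parents. If it does, the sum is $\Sigma_i(\tau^+,\rho^+)$ up to an error
$\lesssim\mu$, where $\rho^+_t$ is the entrywise product, over the children
$s$ of $t$, of the vectors
\[
\diag(M_s)=(X_i\circ\overline{Y_i})\rho_s.
\]
(Restoring the terms with repeated labels costs $\lesssim1/n$.) If $X\ne Y$
for some $s$, then (c) and (\ref{eq:mean}) show that the sum is negligible.
For the same reason we may replace $W_i\circ\overline{W_i}$ by
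$\mathbf{1}/n_{i-1}$. The three properties now hold at level $i$.

At the root, only isomorphisms of marked trees remain. Each contributes the
expectation, over a uniform labelling, of a product with a factor
$|u_{a(e)}|^2$ for an edge $e$ marked $U$ and a factor
$v_{a(e')}\overline{v'_{a(e')}}$ for an edge $e'$ marked $V$. If the two
derivatives use the same letters, then each marking of the first tree gives
exactly $\gamma$ such terms. Otherwise it gives none. This proves
(\ref{eq:o1})--(\ref{eq:o3}). \qed

\subsection*{The smallest singular value}

Lemma \ref{lem:orth} will control all but $o(k)$ directions. For the rest, a
crude bound suffices. It is a quantitative form, for $\beta\ge3$, of the
finite identifiability proved in \cite{UBDC}. Let $F_i$ be the polynomial
computed by the levels above $i$, so that $f=F_i(h_i)$.

\begin{lemma}\label{lem:small}
If $w$ is standard Gaussian, then with probability $1-o(1)$ we have
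$|v|\le n^{O(1)}\|\pa_vf\|$ for all $v$ that vanish in the frozen positions.
In particular, $\dim\cX=k$ for large $n$.
\end{lemma}

\noindent{\bf Proof:}
With probability $1-o(1)$, the moduli of all entries and the $n_i$ singular
values of each $W_i$ lie between $n^{-3}$ and $n$. For the smallest singular
value, use that each row has distance at least $n^{-3/2}$ from the span of
the other rows, except with probability $O(n^{-2})$.

We show by downward induction that $|v|\le n^{O(1)}\|\pa_vF_i\|$ whenever $v$
is supported on the levels above $i$ and the first rows of
$V_{i+2},\ldots,V_l$ vanish. The case $i=l$ is empty, and $i=0$ is the lemma.

Assume the claim for $i$. Write $y$ for the variables of $F_i$, and
$F_{i,s}=\pa F_i/\pa y_s$. Then $\|F_{i,s}\|\ge n^{-O(1)}$. This is clear for
$i=l$. For $i<l$ it holds because $y_sF_{i,s}$ is the derivative of $F_i$
along the $s$-th column of $W_{i+1}$.

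Complete $W_i$ to a square matrix by an orthonormal basis of the complement of
its row space. Use this matrix to define coordinates $z$ on the input space of
$F_{i-1}$. Norms change by factors $n^{O(1)}$. If $V_i$ becomes $(b_{st})$ in
these coordinates, then, with $y_s=\sigma(z_s)$ for $s\le n_i$,
\[
\pa_vF_{i-1}=(\pa_vF_i)(y)+\sum_{s,t}b_{st}\,z_t\,\sigma'(z_s)\,F_{i,s}(y).
\]
In the term $(s,t)$, all exponent vectors are congruent modulo $\beta$ to the
difference $e_t-e_s$ of basis vectors. For $s\ne t$ these classes are distinct
and nonzero, because $\beta\ge3$. So these terms are orthogonal to each other
and to the rest, and $|b_{st}|\le n^{O(1)}\|\pa_vF_{i-1}\|$ for $s\ne t$.

The rest is $\pa_vF_i+\beta\sum_sb_{ss}y_sF_{i,s}$, and its norm obeys the same
bound. For $i=l$ this bounds the $b_{ss}$. For $i<l$ the rest equals
$\pa_{\tilde v}F_i$, where $\tilde v$ is obtained by dropping $V_i$ and
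replacing $V_{i+1}$ with $V_{i+1}+\beta W_{i+1}\diag(b_{ss})$. The induction
hypothesis bounds $\tilde v$. Since the first row of $V_{i+1}$ vanishes, this
bounds the $b_{ss}$, and then all of $v$. \qed

\subsection*{From data to generic quadratic functions}

The map from the adjustable weights to $\cX$ is thus generically finite. Let
$\varphi$ be its degree. Let $\cX^\circ$ be a dense Zariski open subset of the
smooth locus over which it is an unramified covering. Part (ii) below adapts
the transversality argument of \cite{DHOST} to point evaluations.

\begin{lemma}\label{lem:data}
(i) $\lg\varphi=O(n\lg n)$.
(ii) $\Ni=\varphi\deg\cX$, and $\Nc\ge\varphi\,\gED(\cX)$ if $m\ge3k$.
\end{lemma}

\noindent{\bf Proof:}
(i) Consider the Hessian of $F_1(\sigma(z))$ in $z\in\C^{n_1}$. Its row $s$ is
divisible by $z_s$, since $\beta\ge3$. Its determinant is not identically zero
for generic weights, because the matrix is positive definite when the weights
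and $z$ are positive. By the Cauchy--Binet formula, the nonzero minors of
order $n_1$ of the Hessian of $f$ in $x$ are scalar multiples of this
determinant at $z=W_1x$. So $f$ determines a list of at most $Dn$ linear forms
that contains every row of $W_1$, up to scale.

All points of a generic fibre are generic weights. Since $W_1$ has full row
rank, $f$ and $W_1$ determine $F_1$, and we can repeat the argument. A generic
fibre therefore meets at most $(Dn)^{ln}$ classes under rescaling. The frozen
weights leave at most $\beta^{ln}$ points in each class.

(ii) The variety $\cX$ is a cone. Let $\tilde\cX$ be the closure, in the
product of $\cX$ and a Grassmannian, of the set of pairs $(f,\cT)$ with
$f\in\cX^\circ$ and $\cT$ the tangent space at $f$. It is irreducible of
dimension $k$ and invariant under scaling $f$. The union of its spaces $\cT$
is a closed cone of dimension at most $2k$. Vanishing at a generic point
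lowers the dimension of any nonzero closed cone of forms. Hence, for generic
inputs, no nonzero element of $\cX$ vanishes at $k$ of them, and no nonzero
element of any $\cT$ vanishes at $2k$ of them.

It follows that evaluation at $k$ inputs is a finite linear projection
$\cX\to\C^k$, whose degree is $\deg\cX$. This gives the formula for $\Ni$.

For a symmetric bilinear form $Q$ and a linear form $\psi$ on $\cP$, consider
the equation
\begin{equation}\label{eq:nash}
\big(Q(f,\cdot)-\psi\big)\big|_{\cT}=0,\qquad(f,\cT)\in\tilde\cX.
\end{equation}
Over $\cX^\circ$ it describes the critical points of $\frac12Q(f,f)-\psi(f)$.
The loss corresponds to $Q(f,f)=\sum f(x_s)^2$ and $\psi(f)=\sum y_sf(x_s)$.

We claim that for this $Q$ and $\psi=0$ there is no solution with $f\ne0$.
This is a Zariski open condition on the inputs. Scaling the inputs replaces
$Q$ by $\sum\eta_sf(x_s)^2$, with arbitrary nonzero $\eta_s$. Given $(f,\cT)$
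with $f\ne0$, at least $2k$ values $f(x_s)$ are nonzero. So (\ref{eq:nash})
imposes $k$ independent linear conditions on $\eta$. Up to scaling, these
pairs form a variety of dimension $k-1$. A generic $\eta$ therefore admits no
solution, and the claim follows.

The map $y\mapsto\psi|_{\cT}$ is onto for every $\cT$. By a dimension count and
Sard's theorem, for generic $y$ all solutions of (\ref{eq:nash}) lie over
$\cX^\circ$ and are nondegenerate. Under small perturbations of $(Q,\psi)$ the
solutions stay in a compact set, since otherwise a limit of the pairs
$(f/\|f\|,\cT)$ would contradict the claim. Their number is thus constant near
$(Q,\psi)$, so it equals $\gED(\cX)$. Each solution lifts to $\varphi$
nondegenerate critical points in the weights. \qed

\noindent{\bf Proof of Theorem \ref{thm:main}:}
By Lemmas \ref{lem:upper} and \ref{lem:data}, the monomial case will follow
from lower bounds on $\varphi\deg\cX$ and $\varphi\,\gED(\cX)$. Fix
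$0<\ep<1/2$. We let $n\to\infty$ first, and $\ep\to0$ at the end.

\medskip\noindent{\em Step 1: typical weights.}
Call $w$ {\em good} if its entries are nonzero, it satisfies Lemma
\ref{lem:small}, and $(w,u,v)$ is regular with probability at least
$1-\zeta^2$ over independent standard $u,v$. By Markov's inequality, a
standard $w$ is good with probability $1-o(1)$.

For good $w$, let $\cD_0$ be the set of $u$ for which $(w,u,v)$ is regular with
probability at least $1-\zeta$ over standard $v$. Apply Anderson's inequality
for each fixed $v$, and then Markov's inequality. This shows that
\begin{equation}\label{eq:D0}
\Pr[u\in\cD_0]\ge1-\zeta
\quad\text{for every Gaussian $u$ of covariance at most $I$.}
\end{equation}

Fix $u\in\cD_0$, and let $\Delta(v,v')$ be the error in one of the three
formulas in (\ref{eq:o2}) and (\ref{eq:o3}). It is a sesquilinear form whose
coefficients are at most $n^{O(1)}$. By polar decomposition, its trace norm is
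$\E\Delta(v,Ov)$ for some unitary $O$, with $v$ standard. Both $(w,u,v)$ and
$(w,u,Ov)$ are regular outside an event of probability $2\zeta$. That event
contributes at most $n^{O(1)}\sqrt\zeta$. Hence
\begin{equation}\label{eq:trace}
\tn\Delta\lesssim\mu.
\end{equation}

Let $A$ be the diagonal matrix with entries $A_a=(Kg_a)^{-1/2}$. These lie
between a positive constant and $1$. Define $J:\C^K\to\cP$ by
$Jv=\sqrt K\,\pa_{Av}f$. Then (\ref{eq:trace}) gives
\begin{equation}\label{eq:J}
\tn{J^*J-I}\lesssim\mu K.
\end{equation}
The principal submatrix of $J^*J$ on the adjustable positions satisfies the
same estimate, and its eigenvalues $t$ are at least $n^{-O(1)}$ by Lemma
\ref{lem:small}. For such $t$ we have $\ln t\ge-O(\ln n)|t-1|$. So its
determinant is at least $e^{-o(K)}$. In terms of the Gram matrix $G$ of the $k$
derivatives of $f$ in the adjustable coordinates $w_a$, this says that
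\begin{equation}\label{eq:G}
K^k\det G\ge e^{-o(K)}\prod_i(d_iK/K_i)^{K_i}.
\end{equation}

By Fubini's theorem, we can choose the frozen values so that the good weights
have Gaussian measure at least $1/2$ in $\C^k$. Let $\Omega$ consist of those
that lie over $\cX^\circ$ and whose adjustable part has squared norm at least
$k-k^{2/3}$. Its Gaussian measure is at least $1/4$, and so
\begin{equation}\label{eq:vol}
\mathrm{Vol}(\Omega)\ge(\pi e)^ke^{-o(k)}.
\end{equation}
For $w\in\Omega$ let $\cT$ be the tangent space to $\cX$ at $f$. It is the
image of $J$, and it contains $f$. Put $\cT'=\cT\cap f^\perp$. We use an
orthonormal basis of $\cP$ that starts with $f/\|f\|$ and whose first $k$
vectors span $\cT$. By (\ref{eq:o1}), $\|f\|^2=1+o(1)$.

\medskip\noindent{\em Step 2: interpolation.}
Take independent standard Gaussian linear forms $\psi_1,\ldots,\psi_k$ on
$\cP$, and independent Gaussian $y_s$ of variance $\ep$. The system
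$\psi_s(f)=y_s$ almost surely has $\varphi\deg\cX$ solutions. Conditioned on
these equations at $w$, the matrix of the $\psi_s|_{\cT}$ has independent
entries. They have variance $\ep/(\|f\|^2+\ep)$ in the first column, and
variance $1$ elsewhere. The Kac--Rice formula gives
\[
\varphi\deg\cX\ge\int_\Omega
\frac{\ep\,k!\det G}{\pi^k(\|f\|^2+\ep)^{k+1}}\,dw
\ge e^{-O(\ep K)-o(K)}\prod_i(d_iK/K_i)^{K_i},
\]
by (\ref{eq:G}) and (\ref{eq:vol}). Since $K_i=k_i+O(n)$, this proves
(\ref{eq:int}) and the formula for $\deg\cX$.

\medskip\noindent{\em Step 3: the integral for critical points.}
Let $Q$ be standard symmetric on $\cP$, and let $\psi$ be an independent
Gaussian linear form with covariance $\ep I$. Put $R=Q(f,\cdot)-\psi$. As a
function of the weights, $\frac12Q(f,f)-\psi(f)$ has derivative $R(\pa_vf)$
along $v$, and Hessian
\[
Q(\pa_uf,\pa_vf)+R(\pa_u\pa_vf).
\]
Almost surely it has $\varphi\,\gED(\cX)$ critical points over $\cX^\circ$. In
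our basis $R_j=\|f\|Q_{1j}-\psi_j$. So the density of the gradient at zero is
\[
\big[\pi^k\det G\,(2\|f\|^2+\ep)(\|f\|^2+\ep)^{k-1}\big]^{-1}.
\]

The component of $\pa_u\pa_vf$ in $\cT^\perp$ is $\II(\pa_uf,\pa_vf)$, where
$\II$ is the second fundamental form of $\cX$. Since $\cX$ is a cone,
$\II(f,\cdot)=0$. Condition on $R|_{\cT}=0$. The Hessian is then the pullback
of the form $Q+R(\II)$ on $\cT$. The squared modulus of its determinant is
$(\det G)^2|\det(Q+R(\II))|^2$.

Under the conditioning, $Q_{11}$ is centered, has variance at least $\ep/2$,
and is independent of the other entries of $Q$ and of $R|_{\cT^\perp}$. The
restriction $Z$ of $Q$ to $\cT'$ is still standard symmetric. The form
$R|_{\cT^\perp}$ is independent of $Z$, with covariance $(\|f\|^2+\ep)I\ge I$.
Keeping only the coefficient of $Q_{11}$ in the determinant, we obtain
\begin{equation}\label{eq:KR}
\varphi\,\gED(\cX)\ge e^{-O(\ep K)-o(K)}\int_\Omega\pi^{-k}\det G\;
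\E\big|\det\nolimits_{\cT'}(Z+R(\II))\big|^2dw.
\end{equation}

Write $Z=\sqrt{1-\ep}\,Z_1+\sqrt\ep\,Z_2$ and
$R|_{\cT^\perp}=\sqrt{1-\ep}\,R_1+R_2$, with independent summands and with
$Z_1,Z_2,R_1$ standard. The mean of a holomorphic polynomial in $R_2$ is its
value at zero. So dropping $R_2$ does not increase the expectation. Put
\[
\tilde S=K^{-1/2}\big(Z_1+R_1(\II)\big),\qquad\lambda=\ep^2.
\]
Lemma \ref{lem:reg} with $\xi=\ep K$ bounds the expectation in (\ref{eq:KR})
from below by
\[
e^{-\ep K}\big((1-\ep)K\lambda\big)^{k-1}\,
\E\det(I+\tilde S^*\tilde S/\lambda).
\]

Extend $\tilde S$ from $\cT'$ to $\cT$ by zero, and define the $K\times K$
matrix $S$ by $v^TSu=\tilde S(Ju,Jv)$. Regard $J$ as a map onto $\cT$, and let
$P$ be obtained from $JJ^*$ by raising to $1$ all eigenvalues below $1$. For
every $Y\ge0$,
\[
\det(I+J^*YJ)\le\det(I+P^{1/2}YP^{1/2})\le\det P\,\det(I+Y).
\]
By (\ref{eq:J}), $\det P\le e^{o(K)}$. Using this once for each factor $J$ in
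$S=J^T\tilde SJ$, we find that
\begin{equation}\label{eq:S}
\E\big|\det\nolimits_{\cT'}(Z+R(\II))\big|^2
\ge e^{-O(\ep K)-o(K)}K^k\,\E\det(\lambda I+S^*S).
\end{equation}

\medskip\noindent{\em Step 4: applying Theorem \ref{thm:det}.}
Take
\[
\cD=\{u:\ep Au\in\cD_0\},\qquad\nu_{ab}=1/K+KA_a^2A_b^2\,\omega_{ab}.
\]
Hypothesis (i) follows from (\ref{eq:D0}). By (a), all $|u_a|\lesssim1$ on
$\cD$.

Two different edges of the tree share at most one vertex. So $\nu_b(u)$ is a
combination of the row means and column means of the $l$ matrices
$(|u_a|^2)$, with nonnegative coefficients whose sum is bounded. There are
$O(n)$ such means. Cutting their ranges into intervals of length $1/n$ gives
(iii) with $\Gamma=e^{O(n\ln n)}$. We also get $M\lesssim1$.

For (ii), fix $u\in\cD$ and put $Lv=\sqrt K\,\pa_{Au}\pa_{Av}f$. Writing $\Pi$
for orthogonal projections, we have
\begin{equation}\label{eq:var}
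\E|v^TSu|^2\ge K^{-1}\|\Pi_{\cT'}Ju\|^2\,\|\Pi_{\cT'}Jv\|^2
+\|Lv\|^2-\|\Pi_{\cT}Lv\|^2.
\end{equation}
By (\ref{eq:o1}), $K^{-1}\|\Pi_{\cT'}Ju\|^2=|u|^2/K+o(1)$. By
(\ref{eq:trace}), each of the matrices
\[
J^*J-I,\qquad J^*L,\qquad L^*L-\diag\big(\nu_b(u)-|u|^2/K\big)
\]
has trace norm $\lesssim\mu K$. So each has $\lesssim\sqrt\mu\,K$ singular
values above $\sqrt\mu$. Let $\cT_0\subset\cT$ be spanned by the left singular
vectors of $J$ with singular value below $1/2$. Its dimension is
$\lesssim\mu K$.

There is therefore a subspace of codimension $q\lesssim\sqrt\mu\,K$ on which
all three matrices have norm at most $\sqrt\mu$, and on which $Jv\perp f$ and
$Lv\perp\cT_0$. For $v$ in this subspace,
$\|\Pi_{\cT}Lv\|\le2|J^*Lv|\le2\sqrt\mu\,|v|$. So the right side of
(\ref{eq:var}) is at least $\sum_b(\nu_b(u)-o(1))|v_b|^2$. This proves (ii),
and Theorem \ref{thm:det} yields
\begin{equation}\label{eq:detS}
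\E\det(\lambda I+S^*S)\ge e^{-K-o(K)}\capa(\nu).
\end{equation}

\medskip\noindent{\em Step 5: the capacity.}
By (\ref{eq:sums}), for $b$ in level $j$,
\[
\sum_{a\text{ in level }i}\nu_{ab}
=\frac{K_i}K\Big(2-\frac{\delta_{ij}}{d_i}\Big).
\]
Given positive numbers $t_a$, let $\bar t_i$ be their geometric mean on level
$i$. Scale $t$ so that the numbers $p_i=K_i\bar t_i/K$ add up to $1$. If $i(a)$
is the level of $a$, then $\sum_a\nu_{ab}\bar t_{i(a)}=2-p_j/d_j$. By concavity
of the logarithm,
\[
\ln\frac{\sum_a\nu_{ab}t_a}{2-p_j/d_j}\ge
\sum_a\frac{\nu_{ab}\bar t_{i(a)}}{2-p_j/d_j}\ln\frac{t_a}{\bar t_{i(a)}}.
\]
Sum over $b$ in level $j$. Since $\nu$ is symmetric, the coefficient of each
logarithm on the right then depends only on $i(a)$. So the right side sums to
zero. It follows that
\[
\capa(\nu)\ge\min_p\prod_j
\Big(\frac{(2-p_j/d_j)K_j}{p_jK}\Big)^{K_j}.
\]
Combining this with (\ref{eq:G}), (\ref{eq:vol}), (\ref{eq:KR}), (\ref{eq:S})
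and (\ref{eq:detS}), we arrive at
\[
\varphi\,\gED(\cX)\ge e^{-O(\ep K)-o(K)}
\min_p\prod_j\Big(\frac{2d_j}{p_j}-1\Big)^{K_j}.
\]
Since $K_j\ge k_j$ and $\ep$ is arbitrary, this proves (\ref{eq:crit}) and the
formula for $\gED(\cX)$.

\medskip\noindent{\em Step 6: general activations.}
As $\delta\to0$, the polynomial $\sigma_\delta(z)=\delta^\beta\sigma(z/\delta)$
tends to the leading monomial of $\sigma$. The finitely many nondegenerate
solutions found above persist for small $\delta\ne0$. A network with activation
$\sigma_\delta$ becomes one with activation $\sigma$ when $c$ and the $W_i$ are
multiplied by suitable powers of $\delta$. The solutions persist again when
the frozen weights and the data are perturbed to generic values. So both
counts for $\sigma$ are at least those for the monomial. Lemma \ref{lem:upper}
supplies the matching upper bounds. \qed

\section{Numerical Example}\label{sec:5}

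Take $n$ inputs, two hidden layers of $n$ neurons each, and a cubic
activation. Then $d_1=9$, $d_2=3$ and $k\sim2n^2$. In the limit,
\[
\mathbf{k}=(1/2,1/2),\qquad\mathbf{d}=(3/4,1/4),\qquad
H(\mathbf{k}|\mathbf{d})\approx0.2075.
\]
The estimate $(2d)^k$ from the total degree is $24^k$, and Theorem
\ref{thm:VR} lowers the base to $2\sqrt{108}\approx20.78$. The product
$(18/p_1-1)(6/p_2-1)$ has minimum about $384.62$, near $p_1=0.484$. Theorem
\ref{thm:main} therefore gives
\[
\lim_{n\to\infty}\Nc^{1/k}\approx19.61,\qquad
\lim_{n\to\infty}\Ni^{1/k}=\sqrt{108}\approx10.39.
\]

\section{Conclusions}\label{sec:6}

For the networks considered here, the number of weights and the degree in
each layer determine the growth rates of both complex counts. In particular,
any estimate of $B$ that also bounds the nondegenerate complex solutions can
improve on Theorem \ref{thm:VR} by at most a factor $2^{k+o(k)}$. A larger
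gain must use the fact that the weights are real. Our theorem does not say how
many of the solutions can be real, so it does not determine $B$ or the
VC-dimension. It also leaves aside quadratic activations and expanding
layers.

\end{document}
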